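# Rainbow Networks Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons are needed to reproduce the hidden representations of an infinitely wide network? In the rainbow model of Guth, Ménard, Rochette and Mallat, neurons are drawn independently, and activations converge after a rotation. For kernel eigenvalues of order $m^{-\alpha}$ and width $d$, their theorem bounds the squared error by $d^{-\eta}$ with $\eta<1/4$. We determine the best exponent available to a network of width $d$. For every infinite-width rainbow network with bounded weight covariances and this eigenvalue decay, we construct approximations with dependent, reweighted neurons whose error is $O(d^{-\min(\alpha-1,\,\alpha/2)})$ at all layers, with an extra factor $\log^2d$ when $\alpha=2$. No ReLU network achieves a better exponent in the worst case, whatever its weights. For one hidden layer, the same construction attains the optimal exponents $\alpha$ for kernels and $(\alpha+1)/2$ for outputs. We also treat the original model with independent neurons. We obtain a two-sided formula for its error, valid for each weight distribution without fourth moments or eigenvalue decay.

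## 1 Introduction

Wide networks trained from different seeds compute similar representations up to a change of basis (Kornblith et al., 2019). Guth et al. (2024) explain this with the rainbow model. Each layer draws independent neurons from a distribution $\pi_j$ and rotates them to match the layer below. Their main result, Theorem 2, compares the activations $\hat\phi_j$ at widths $d_1,\dots,d_j$ with a deterministic limit $\phi_j$. If the weights have bounded fourth moments and the kernel eigenvalues at layer $\ell$ are $O(m^{-\alpha_\ell})$, then after an alignment $\hat A_j$,

$$
\mathbb E\|\hat A_j\hat\phi_j(x)-\phi_j(x)\|^2\le c\sum_{\ell\le j}d_\ell^{-\eta_\ell},\qquad \eta_\ell=\frac{\alpha_\ell-1}{2(2\alpha_\ell-1)}. \tag{1}
$$

They suggest that this exponent might be doubled. They also point out that trained neurons need not be independent and may beat Monte Carlo sampling, but give no rate in that case.

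We find how far (1) can be improved when neurons are dependent and carry different gains. The answer comes from a parameter count. With $d$ neurons one can match about $d$ entries of a covariance matrix, and hence its leading block of size about $\sqrt d$. The remaining entries can be kept at the Monte Carlo noise level. This gives an error $d^{-\alpha/2}$ in addition to the error $d^{1-\alpha}$ of any representation of dimension $d$. Both terms turn out to be necessary.

For one layer, the exponents of the squared errors are as follows, up to logarithms.

| | Activations | Kernel | Output |
|---|---|---|---|
| Guth et al., independent neurons | $\frac{\alpha-1}{2(2\alpha-1)}$ | $1$ | $\frac{\alpha-1}{2(2\alpha-1)}$ |
| This paper, dependent neurons (optimal) | $\min(\alpha-1,\frac\alpha2)$ | $\alpha$ | $\frac{\alpha+1}2$ |

We prove three groups of results.

- We construct finite-width rainbow networks of any depth which satisfy (1) with exponents $\min(\alpha_\ell-1,\alpha_\ell/2)$, up to a logarithmic factor at $\alpha_\ell=2$. Only second moments of the weights are used.
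- We prove matching lower bounds for every representation with $d$ non-negative coordinates, and hence for every ReLU layer of width $d$.
- For independent neurons, we determine the order of the activation error of each individual network, up to terms of order $1/d$. This strengthens (1) within the original model, and shows that dependence is necessary to go below $1/d$.

Section 2 states and discusses the results. The appendices contain the proofs.

### 1.1 Related work

**Representation alignment.** The squared alignment error is the squared Bures–Wasserstein distance between two kernel operators (Bhatia et al., 2019; Guth et al., 2024). Guth et al. control it through the Hilbert–Schmidt distance of these operators, as do the Procrustes perturbation bounds of Arias-Castro et al. (2020). We use a norm adapted to the spectrum, and we also bound the operator norm of the residual.

**Finite-width approximation of functions.** Random features (Rahimi and Recht, 2007) approximate individual functions faster when they are drawn according to leverage scores (Bach, 2017). Suzuki (2017) extends this to deep networks with bounded weights. With freely fitted outgoing weights, these works reach squared output errors $d^{-\alpha}$ up to logarithms. Chen (2023) proves Monte Carlo rates for hierarchical kernel spaces, and Wang et al. (2026) compress layers by matching derivatives. These results concern the function computed by the network. The rainbow theorem asks that the whole representation be reproduced up to an isometry, and that outgoing weights be obtained from this isometry.

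**Positive quadrature.** Matching finitely many moments with positive weights underlies balanced sampling (Deville and Tillé, 2004) and kernel quadrature (Hayakawa et al., 2022; Neumayer et al., 2026). Cloninger et al. (2026) bound the eigenvalue errors of quadrature features. Our sampler combines moment matching with the random walk of Lovett and Meka (2015), iterated as in Reis and Rothvoss (2020). Its matrix analysis follows Rudelson (1999).

**Non-negative factorizations.** Complete bipartite graphs give classical examples of matrices of size $2r$ that need $r^2$ non-negative rank-one factors (see Drew et al., 1994). Our lower bounds use a stable version of this fact. Fawzi and Parrilo (2015) give other lower bounds for approximate non-negative factorizations.

## 2 Rainbow networks with dependent neurons

Section 2.1 treats a single layer, Section 2.2 cascades layers, and Section 2.3 gives lower bounds.

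### 2.1 Balanced random feature maps

**Setting.** Throughout, $x$ has law $\mu$ on a separable Hilbert space $H_0$, with $\mathbb E\|x\|^2<\infty$, and $\sigma$ is $L$-Lipschitz. The weight distribution $\pi$ has a bounded uncentered covariance $C$, defined by $\mathbb E_\pi\langle w,z\rangle^2=\langle z,Cz\rangle$. Cylindrical distributions such as $\mathcal N(0,\mathrm{Id})$ are allowed. In that case $w$ is a random sequence of coordinates and $\langle w,z\rangle$ is a mean-square limit. We write $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

A neuron defines a function $\xi(w)=\sigma(\langle w,\cdot\rangle)\in L^2(\mu)$. The kernel

$$k(x,x')=\mathbb E_\pi[\sigma(\langle w,x\rangle)\,\sigma(\langle w,x'\rangle)]$$

has the trace-class integral operator $T=\mathbb E_\pi[\xi\xi^\top]$, which we assume non-zero. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues and $\psi_m$ orthonormal eigenvectors. We set

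$$z_m(w)=\lambda_m^{-1/2}\langle\xi(w),\psi_m\rangle,\qquad \chi_m=z_1^2+\dots+z_m^2 .$$

The $z_m$ are orthonormal in $L^2(\pi)$. If $T$ has finite rank, we put $\lambda_m=z_m=0$ beyond that rank. Finally, $\varphi(x)\in H=\ell^2$ is the kernel PCA feature vector, so that $\langle\varphi(x),\varphi(x')\rangle=k(x,x')$.

**Weighted samples.** We keep the requirement that neurons represent $\pi$ without bias, and drop their independence.

**Definition 1.** A *$d$-sample* of $\pi$ is a random family $(a_i,w_i)_{i\le d}$, with $a_i\ge0$, such that

$$\mathbb E\sum_{i\le d}a_iF(w_i)=\mathbb E_\pi F\quad\text{for all measurable }F\ge0. \tag{2}$$

Its feature map is $\hat\varphi(x)=(\sqrt{a_i}\,\sigma(\langle w_i,x\rangle))_{i\le d}$. The *independent sample* has $a_i=1/d$ and i.i.d. $w_i\sim\pi$.

The gains can always be absorbed in the next layer, so the architecture is unchanged. For ReLU they can also be absorbed in the rows $\sqrt{da_i}\,w_i$, with the usual normalization $d^{-1/2}$. After a random permutation, these rows are exchangeable and have covariance $C$.

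Let $\hat A:\mathbb R^d\to H$ be a linear isometry minimizing $\mathbb E_x\|\hat A\hat\varphi(x)-\varphi(x)\|^2$, and let $\hat k$ be the kernel of $\hat\varphi$. The function $f=\langle\theta,\varphi\rangle$ is approximated by $\hat f=\langle\hat A^\top\theta,\hat\varphi\rangle$. We study three errors, which depend on the sample:

$$
\mathcal E^{\rm act}=\mathbb E_x\|\hat A\hat\varphi(x)-\varphi(x)\|^2,\qquad
\mathcal E^{\rm ker}=\mathbb E_{x,x'}|\hat k(x,x')-k(x,x')|^2,
$$

$$
\mathcal E^{\rm out}=\sup_{\|\theta\|\le1}\mathbb E_x|\hat f(x)-f(x)|^2 .
$$

Here $x'$ is an independent copy of $x$. The activation rate will be

$$
\gamma_\alpha(d)=\begin{cases}d^{1-\alpha}&\text{if }1<\alpha<2,\\ d^{-1}\log^2d&\text{if }\alpha=2,\\ d^{-\alpha/2}&\text{if }\alpha>2.\end{cases}
$$

**Theorem 1.** *Suppose that $\lambda_m\le b\,m^{-\alpha}$ for all $m$, with $\alpha>1$. For every $d\ge64$, there is a $d$-sample of $\pi$ such that*

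$$
\begin{aligned}
\mathbb E\,\mathcal E^{\rm act}&\le c\,b\,\gamma_\alpha(d),\\
\mathbb E\,\mathcal E^{\rm ker}&\le c\,b^2\,d^{-\alpha}\log^{\alpha+1}d,\\
\mathbb E\,\mathcal E^{\rm out}&\le c\,b\,d^{-(\alpha+1)/2}\log^5d,
\end{aligned}
$$

*where $c$ depends only on $\alpha$.*

We call this sample *balanced*. Appendix A builds it from a large pool of neurons, by repeatedly discarding a fixed fraction while preserving the averages of the leading products $z_mz_n$.

Every representation of dimension $d$ has $\mathcal E^{\rm act}\ge\sum_{m>d}\lambda_m$, by the Eckart–Young theorem. If $\lambda_m\asymp m^{-\alpha}$ with $\alpha<2$, then $d$ actual neurons are thus as accurate as the first $d$ kernel principal components, up to a constant. The spectra measured by Guth et al. have exponents close to $1$.

**Independent neurons.** The error of the independent sample depends on $\pi$ through more than the spectrum. It is described by

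$$\Psi(d)=\sum_{m}\lambda_m\,\mathbb E_\pi\Big[z_m^2\,\min\Big(1,\frac{\chi_m}{d}\Big)\Big].$$

**Theorem 2.** *For every $\pi$ with bounded covariance and every $d\ge1$, the independent sample satisfies*

$$\frac{\Psi(d)}{12}-\frac{\operatorname{tr}T}{d}\;\le\;\mathbb E\,\mathcal E^{\rm act}\;\le\;8\,\Psi(d).$$

*Moreover, for $d\ge25$, every $d$-sample with i.i.d. pairs $(a_i,w_i)$ has $\mathbb E\,\mathcal E^{\rm act}\ge\lambda_{25}/d$.*

See Appendix B for the proof. By dominated convergence, $\Psi(d)\to0$ without any further assumption. The last statement shows that importance sampling alone cannot reach the rate of Theorem 1 when $\alpha>2$.

Theorem 2 contains the earlier rate. The hypotheses of Guth et al. imply $\mathbb E_\pi\|\xi\|^4<\infty$. Since $\min(1,u)\le\sqrt u$, the Cauchy–Schwarz inequality gives, for every $n$,

$$\Psi(d)\le\sum_{m>n}\lambda_m+\big(\mathbb E_\pi\|\xi\|^4\big)^{1/2}\sqrt{n/d}.$$

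Taking $n\asymp d^{1/(2\alpha-1)}$ yields twice the exponent in (1).

### 2.2 Deep rainbow networks

**Infinite width.** We use the limit objects of Guth et al. (2024, Definition 1). Starting from $\phi_0(x)=x$, a distribution $\pi_j$ on $H_{j-1}$ with bounded covariance $C_j$ defines

$$k_j(x,x')=\mathbb E_{\pi_j}\big[\sigma(\langle w,\phi_{j-1}(x)\rangle)\,\sigma(\langle w,\phi_{j-1}(x')\rangle)\big],\qquad 1\le j\le J.$$

Its kernel PCA feature vector is $\phi_j(x)\in H_j=\ell^2$. Each layer is an instance of Section 2.1 with input $\phi_{j-1}(x)$. We denote its operator by $T_j$, its eigenvalues by $\lambda_{j,m}$, and its functional by $\Psi_j$.

**Finite width.** Layers are linked by the same rotations as in the original model.

**Definition 2.** Let $(a_{ji},w_{ji})_{i\le d_j}$ be $d_j$-samples of $\pi_j$, independent across $j$. The associated *weighted rainbow network* has activations

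$$\hat\phi_j(x)=\Big(\sqrt{a_{ji}}\;\sigma\big(\langle\hat A_{j-1}^\top w_{ji},\hat\phi_{j-1}(x)\rangle\big)\Big)_{i\le d_j}.$$

Here $\hat\phi_0(x)=x$ and $\hat A_0=\mathrm{Id}$, and $\hat A_j$ is an optimal isometric alignment of $\hat\phi_j$ with $\phi_j$. The output is $\hat f=\langle\hat A_J^\top\theta,\hat\phi_J\rangle$.

Independent samples give exactly the finite-width networks of Guth et al. We write $\mathcal E_j^{\rm act}$, $\mathcal E_j^{\rm ker}$ and $\mathcal E_j^{\rm out}$ for the errors between $\hat\phi_j$ and $\phi_j$. The following is our main result.

**Theorem 3.** *Suppose that $\lambda_{j,m}\le b\,m^{-\alpha_j}$ with $\alpha_j>1$, and that all $d_j\ge64$. Set $\varepsilon_j^2=\sum_{\ell=1}^j\gamma_{\alpha_\ell}(d_\ell)$. The weighted rainbow network built from balanced samples satisfies, for all $j\le J$,*

$$
\begin{aligned}
\mathbb E\,\mathcal E_j^{\rm act}&\le c\,\big(\varepsilon_{j-1}^2+\gamma_{\alpha_j}(d_j)\big),\\
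\Big(\mathbb E\sqrt{\mathcal E_j^{\rm ker}}\Big)^2&\le c\,\big(\varepsilon_{j-1}^2+d_j^{-\alpha_j}\log^{\alpha_j+1}d_j\big),\\
\mathbb E\,\mathcal E_J^{\rm out}&\le c\,\varepsilon_J^2 .
\end{aligned}
$$

*The constant depends only on $J$, $L$, $b$, the $\alpha_j$ and the $\|C_j\|_\infty$. If $C_2,\dots,C_J$ have finite traces, the three bounds also hold with $\varepsilon_j^2$ replaced by*

$$\omega_j^2=\sum_{\ell=1}^j d_\ell^{-(\alpha_\ell+1)/2}\log^{j+4}d_\ell ,$$

*with a constant that also depends on these traces.*

The trace condition says that neuron weights have a finite mean squared norm. Under this condition, outputs converge faster than the Monte Carlo rate for all $\alpha_\ell>1$, uniformly over the unit ball of the reproducing kernel Hilbert space. By Markov's inequality, a single deterministic network satisfies all the bounds without expectations.

For the original model, the one-layer formula carries over in both directions.

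**Theorem 4.** *With independent samples, and without any assumption on eigenvalues, for all widths and all $j\le J$,*

$$\frac1c\sum_{\ell\le j}\Big(\frac{\Psi_\ell(d_\ell)}{12}-\frac{\operatorname{tr}T_\ell}{d_\ell}\Big)_+\le\;\sum_{\ell\le j}\mathbb E\,\mathcal E_\ell^{\rm act}\;\le\;c\sum_{\ell\le j}\Psi_\ell(d_\ell),$$

*where $c$ depends only on $J$, $L$ and the $\|C_\ell\|_\infty$.*

Both theorems are proved in Appendix C.

### 2.3 Limits of non-negative features

One might hope to improve on balanced samples by training the weights, or by changing the preceding layers. In the worst case this does not improve the exponents of Theorem 1.

**Theorem 5.** *Let $\alpha>1$ and $J\ge1$. There are a constant $c>0$ and an infinite-width ReLU rainbow network on $H_0=\ell^2$, with $\|x\|=1$, $\|C_j\|_\infty\le2$ and $\lambda_{j,m}\asymp m^{-\alpha}$, which have the following property. For every $j\le J$, every $d\ge1$ and every square-integrable map $\hat\phi_j:H_0\to[0,\infty)^d$,*

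$$\mathcal E_j^{\rm act}\ge c\,d^{-\min(\alpha-1,\,\alpha/2)},\qquad \mathcal E_j^{\rm ker}\ge c\,d^{-\alpha},\qquad \mathcal E_j^{\rm out}\ge c\,d^{-(\alpha+1)/2}.$$

*This holds for any choice of the isometry $\hat A_j$. If $\alpha=2$, every $d$-sample of $\pi_1$ also satisfies $\mathcal E_1^{\rm act}\ge c\,d^{-1}\log^2d$ almost surely.*

Appendix D constructs the network. Its kernel has blocks of size $2r$ that cannot be approximated accurately with fewer than $r^2/2$ non-negative features. A layer of width $d$ therefore fails on the block with $r\asymp\sqrt d$, whose eigenvalues have order $d^{-\alpha/2}$.

## 3 Conclusion

The width needed to reproduce an infinite-width representation changes regime at $\alpha=2$. Below this value, it is determined by dimension alone. Above it, the non-negativity of ReLU features is the limiting factor in the worst case, and reaching the optimal rate requires dependent neurons.

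Several questions remain. The balanced sampler uses the eigenfunctions of the limit kernels, and we do not claim that gradient descent finds such neurons. We have not optimized the logarithms for kernels and outputs. In deep networks, we have not shown that the terms inherited from earlier layers are optimal, and the kernel distance is bounded in mean rather than in mean square. Finally, the optimality of the output exponent concerns the rotated readout of the rainbow model. Freely fitted readouts can converge faster.

## Appendix A. Proof of Theorem 1

### A.1 Proof outline

Define $\Phi v=\mathbb E_x[v(x)\varphi(x)]$ on $L^2(\mu)$, and similarly $\hat\Phi$. Then $T=\Phi^\top\Phi$ and $\hat T=\hat\Phi^\top\hat\Phi=\sum_ia_i\xi(w_i)\xi(w_i)^\top$. With the residual $R=\hat A\hat\Phi-\Phi$,

$$\mathcal E^{\rm act}=\|R\|_2^2,\qquad \mathcal E^{\rm ker}=\|\hat T-T\|_2^2,\qquad \mathcal E^{\rm out}=\|R\|_\infty^2 .$$

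Almost surely, $\xi$ lies in the closed span of the $\psi_m$. For an operator $X$ on this span, with entries $X_{mn}$ in the basis $(\psi_m)$, let

$$\|X\|_T^2=\sum_{m,n}\frac{X_{mn}^2}{\lambda_m+\lambda_n}.$$

We also use the Hausdorff distance between the ellipsoids of $\hat T$ and $T$:

$$\mathrm{Hd}(\hat T,T)=\sup_{\|v\|=1}\big|\,\|\hat\Phi v\|-\|\Phi v\|\,\big|.$$

The proof rests on two lemmas, established in Sections A.2 and A.3. The first is deterministic and holds for any square-integrable $\hat\varphi$.

**Lemma 1.** *(i) If $\hat T-T=X+Y$, where $X$ and $Y$ are symmetric trace-class operators on the closed span of the $\psi_m$, then $\|R\|_2^2\le2\|X\|_T^2+2\|Y\|_1$.*

*(ii) For every integer $n\ge1$, $\ \|R\|_\infty^2\le33\,n\,\mathrm{Hd}(\hat T,T)^2+8\cdot4^{-n}\lambda_1$.*

For a $d$-sample, write $D(F)=\sum_ia_iF(w_i)-\mathbb E_\pi F$.

**Lemma 2.** *Let $d\ge64$ and $\delta>0$, and let $q>0$ be a probability density with respect to $\pi$. Let $g$ take values in a Euclidean space of dimension at most $d/32$, with $\|g\|/q$ bounded. There is a $d$-sample with the following properties, where $c$ is universal.*

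1. *$\mathbb E\|D(g)\|^2\le\delta$.*
2. *For every $F$ with values in a separable Hilbert space, $\mathbb E\|D(F)\|^2\le c\,d^{-1}\,\mathbb E_\pi[\|F\|^2/q]$ whenever the right side is finite.*
3. *If $y$ takes values in a separable Hilbert space, $\mathbb E_\pi[yy^\top]\preceq\mathrm{Id}$ and $\|y\|^2\le\rho q$, then $\mathbb E\|D(yy^\top)\|_\infty^2\le c(\tau+\tau^2)$ with $\tau=\rho\,d^{-1}\log d$.*

We now deduce the theorem. Constants $c$ may depend on $\alpha$.

**Choice of the sample.** Set

$$r=\lfloor\sqrt d/8\rfloor,\qquad r'=\frac d{128\log d},\qquad \beta=1+\frac{\alpha-1}{\log d},\qquad h=\sum_mm^{-\beta}z_m^2 .$$

Then $1<\beta\le\alpha$ and $\mathbb E_\pi h\le c\log d$. Also $t^{\beta-1}\le c$ for $0<t\le2d$.

Split the entries of $\xi\xi^\top$ as $F_0+F_1+F_2$. The matrix $F_0$ keeps those with $\max(m,n)\le r$, the matrix $F_2$ keeps those with $\min(m,n)>d$, and $F_1$ keeps the rest. Since $\lambda_m/(\lambda_m+\lambda_n)\le1$,

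$$
\|F_1\|_T^2\le2\sum_{n>r}\lambda_nz_n^2\,\chi_{\min(n,d)}
\le2\Big(\sum_{m\le d}\lambda_{\max(m,r)}^{1/2}z_m^2\Big)^2+2\chi_d\sum_{n>d}\lambda_nz_n^2 .
$$

Take square roots and expectations, and apply Cauchy–Schwarz to the last term. As $r\asymp\sqrt d$,

$$
\frac{(\mathbb E_\pi\|F_1\|_T)^2}{d}\le\frac4d\Big(\sum_{m\le d}\lambda_{\max(m,r)}^{1/2}\Big)^2+4\sum_{n>d}\lambda_n\le c\,b\,\gamma_\alpha(d). \tag{3}
$$

We apply Lemma 2 with $\delta=d^{-\alpha}$ and

$$q=\frac13\Big(1+\frac h{\mathbb E_\pi h}+\frac{\|F_1\|_T}{\mathbb E_\pi\|F_1\|_T}\Big),\qquad g=\big(z_mz_n:\ \max(m,n)\le r\ \text{ or }\ mn\le r'\big).$$

The last ratio in $q$ is replaced by $1$ if $F_1=0$ almost surely. The dimension of $g$ is at most $r^2+2r'\log d\le d/32$. The ratio $\|g\|/q$ is bounded because $|z_mz_n|\le(mn)^{\beta/2}h$.

**Activations.** We have $\|D(F_0)\|_T^2\le b\|D(g)\|^2$, whose mean is at most $b\,d^{-\alpha}$. Property 2 and (3) give $\mathbb E\|D(F_1)\|_T^2\le c\,b\,\gamma_\alpha(d)$. Since $F_2\succeq0$, equation (2) gives $\mathbb E\|D(F_2)\|_1\le2\sum_{n>d}\lambda_n$. The first bound follows from Lemma 1(i) with $X=D(F_0+F_1)$ and $Y=D(F_2)$.

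**Kernel.** The entries with $mn\le r'$ contribute at most $b^2\|D(g)\|^2$ to $\|\hat T-T\|_2^2$. The other entries of $\xi\xi^\top$ form a matrix $F_3$ with

$$\|F_3\|_2^2\le b^2(r')^{\beta-\alpha}h^2\le c\,b^2(r')^{1-\alpha}h^2 .$$

Since $\mathbb E_\pi[h^2/q]\le3(\mathbb E_\pi h)^2$, property 2 gives

$$\mathbb E\|D(F_3)\|_2^2\le c\,b^2d^{-1}(r')^{1-\alpha}\log^2d\le c\,b^2d^{-\alpha}\log^{\alpha+1}d.$$

**Output.** Let $n_i=2^ir$ and $t_i=b\,n_i^{-\alpha}$ for $0\le i\le K$, where $K$ is the first index with $n_K\ge d$. The vector $y=(T+t_i)^{-1/2}\xi$ satisfies $\mathbb E_\pi[yy^\top]\preceq\mathrm{Id}$ and

$$\|y\|^2\le\sum_m\min\big(1,(n_i/m)^\alpha\big)z_m^2\le n_i^\beta h\le c\,n_i(\log d)\,q .$$

Write $\Delta=\hat T-T$ and $\epsilon_i=\|(T+t_i)^{-1/2}\Delta(T+t_i)^{-1/2}\|_\infty$. As $n_i\le2d$, property 3 gives

$$\mathbb E\epsilon_i^2\le c\,n_i\,d^{-1}\log^4d. \tag{4}$$

Fix a unit vector $v$ and put $s=\|\Phi v\|$. Let $v_i$ be its projection on the eigenvectors of $T$ with eigenvalue greater than $t_i$. In the norms $|u|_i^2=\langle u,(T+t_i)u\rangle$,

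$$|v_i|_i^2\le2s^2,\qquad |v_{i-1}|_i^2\le2s^2,\qquad |v_i-v_{i-1}|_i^2\le2t_{i-1},\qquad |v-v_K|_K^2\le2t_K .$$

The vector $v_0$ involves only the first $r$ eigenvectors. By Cauchy–Schwarz, $|\langle v_0,\Delta v_0\rangle|\le\sqrt2\,s\,\|D(F_0)\|_T$. We expand

$$
\begin{aligned}
\langle v,\Delta v\rangle={}&\langle v_0,\Delta v_0\rangle+\sum_{i=1}^K\langle v_i+v_{i-1},\Delta(v_i-v_{i-1})\rangle\\
&+2\langle v_K,\Delta(v-v_K)\rangle+\langle v-v_K,\Delta(v-v_K)\rangle .
\end{aligned}
$$

It follows that $\big|\|\hat\Phi v\|^2-s^2\big|\le sU+V$, where

$$U=\sqrt2\,\|D(F_0)\|_T+8\sum_{i=1}^K\epsilon_i\sqrt{t_{i-1}},\qquad V=2\epsilon_Kt_K .$$

This implies $\big|\|\hat\Phi v\|-s\big|\le U+\sqrt V$, and $U,V$ do not depend on $v$. By (4), Minkowski's inequality and the geometric decay of $n_i^{(1-\alpha)/2}$,

$$
\mathbb E\,\mathrm{Hd}(\hat T,T)^2\le c\,b\,\big(r^{1-\alpha}d^{-1}+d^{-\alpha}\big)\log^4d\le c\,b\,d^{-(\alpha+1)/2}\log^4d. \tag{5}
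$$

Lemma 1(ii) with $n=\lceil\alpha\log d\rceil$ gives the third bound. ∎

### A.2 Proof of Lemma 1

Put $\Phi'=\hat A\hat\Phi$ and $G=\Phi'+\Phi$. An optimal alignment maximizes $\operatorname{tr}(\Phi'\Phi^\top)$. By a singular value decomposition, the maximum is $\|\hat\Phi\Phi^\top\|_1=\|\Phi'\Phi^\top\|_1$. An operator whose trace equals its trace norm is symmetric and non-negative. Hence

$$RG^\top=\Phi'\Phi'^\top-\Phi\Phi^\top\ \text{ is symmetric},\qquad GG^\top-RR^\top=4\Phi'\Phi^\top\succeq0 .$$

The map $G^\top u\mapsto R^\top u$ is therefore a well-defined symmetric contraction on the range of $G^\top$.

A symmetric contraction defined on a subspace of a Hilbert space extends to a self-adjoint contraction of the whole space (Krein, 1947; Davis et al., 1982). Let $Z$ be such an extension, and let $N=G^\top G$. Then

$$R=GZ,\qquad \hat T-T=\tfrac12(ZN+NZ),\qquad \Phi Z=\tfrac12R(\mathrm{Id}-Z). \tag{6}$$

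(i) By (6), $\|R\|_2^2=\operatorname{tr}\big(Z(\hat T-T)\big)$ and $\|\Phi Z\|_2\le\|R\|_2$. Moreover, $\sum_{m,n}(\lambda_m+\lambda_n)Z_{mn}^2\le2\|\Phi Z\|_2^2$. Thus

$$\|R\|_2^2\le\sqrt2\,\|X\|_T\|R\|_2+\|Y\|_1\le\tfrac12\|R\|_2^2+\|X\|_T^2+\|Y\|_1 .$$

(ii) Abbreviate $\mathrm{Hd}=\mathrm{Hd}(\hat T,T)$. Let $P$ be the spectral projector of $Z$ on $(t,2t]$ or on $[-2t,-t)$, with $t>0$. We claim that $\|RP\|_\infty\le4\,\mathrm{Hd}$.

We may assume that $\nu=\|GP\|_\infty^2$ is positive. Let $v$ be a unit eigenvector of the compact operator $PNP$ for the eigenvalue $\nu$. Both $v$ and $Zv$ lie in the range of $P$. By (6),

$$\nu t\le\nu\,|\langle Zv,v\rangle|=|\langle v,(\hat T-T)v\rangle|\le\mathrm{Hd}\,(\|\Phi'v\|+\|\Phi v\|).$$

The last factor is at most $\|Gv\|+\|GZv\|\le2\sqrt\nu$. Hence $\|RP\|_\infty\le2t\sqrt\nu\le4\,\mathrm{Hd}$, as claimed.

Taking $t=2^{-1},\dots,2^{-n}$ gives $2n$ such projectors. The remaining projector, on $[-2^{-n},2^{-n}]$, satisfies

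$$\|RP\|_\infty\le2^{-n}\|G\|_\infty\le2^{-n}(2\sqrt{\lambda_1}+\mathrm{Hd}).$$

We conclude from $RR^\top=\sum_PRPR^\top$. ∎

### A.3 Proof of Lemma 2

**A random partial signing.** Let $V\subset\mathbb R^n$ be a subspace of codimension at most $n/8$. We construct a centered random vector $u\in V\cap[-1,1]^n$ with at least $3n/4$ coordinates in $\{\pm1\}$. For every seminorm $\mathcal N$, it will satisfy

$$\mathbb E\,\mathcal N(u)^2\le32\,\mathbb E\,\mathcal N(\zeta)^2, \tag{7}$$

where $\zeta$ is a standard Gaussian vector.

Let $B$ be a Brownian motion in $\mathbb R^n$. Set $u(0)=0$ and $\mathrm du(t)=P_t\,\mathrm dB_t$, where $P_t$ projects orthogonally on the vectors of $V$ that vanish at all coordinates with $|u_i(t)|=1$. This defines the process successively between at most $n$ hitting times.

Call the run successful if at least $3n/4$ coordinates have reached $\pm1$ by time $16$. On failure, $\operatorname{tr}P_t\ge n/8$ for all $t\le16$. Thus

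$$n\ge\mathbb E\|u(16)\|^2=\mathbb E\int_0^{16}\operatorname{tr}P_t\,\mathrm dt\ge2n\,\mathbb P(\text{failure}).$$

The process $B'=\int(2P_t-\mathrm{Id})\,\mathrm dB_t$ is a Brownian motion by Lévy's characterization, and $u(t)=(B_t+B'_t)/2$. By convexity, $\mathbb E\,\mathcal N(u(16))^2\le16\,\mathbb E\,\mathcal N(\zeta)^2$. Success has probability at least $1/2$ and is invariant under $B\mapsto-B$. Conditioning $u(16)$ on success gives the required vector.

**Reduction of the pool.** Draw $N\ge d^2$ independent points $w_i$ from $q\pi$. Initially, all are active and have weights $p_i=1/N$. For any function $F$, write $F_i=F(w_i)/q(w_i)$.

Suppose that $s>d$ points are active. Let $S$ consist of the $n=\lceil s/2\rceil$ active points of smallest weight, so that $p_i\le2/s$ on $S$. Draw $u$ as above in

$$V=\Big\{u\in\mathbb R^S:\ \sum_Su_i=0,\quad\sum_Sp_iu_i=0,\quad\sum_Sp_iu_ig_i=0\Big\}.$$

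The codimension is at most $2+d/32\le n/8$. Replace $p_i$ by $p_i(1+u_i)$ on $S$.

The weights remain non-negative, and both $\sum p_i$ and $\sum p_ig_i$ are preserved. Since $\sum u_i=0$, at least $n/4\ge s/8$ coordinates of $u$ equal $-1$. Deactivate $\lceil s/8\rceil$ of these points, whose weights are now zero.

Stop when at most $d$ points are active. Keep them with $a_i=p_i/q(w_i)$, and pad with zero gains if necessary. Given the pool, the weights form a martingale, which proves (2). The sizes $s$ at which reductions occur are deterministic. They exceed $d$, and each is at most $7/8$ of the previous one. Hence

$$\sum_s\frac1s\le\frac8d,\qquad \sum_s\sqrt{\frac{\log s}s}\le c\sqrt{\frac{\log d}d}. \tag{8}$$

**Properties 1 and 2.** The error $D(g)$ equals that of the initial pool. Its mean square is at most $\delta$ for $N$ large enough.

By (7), one reduction changes $\sum p_iF_i$ by an increment whose conditional second moment is at most

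$$32\sum_Sp_i^2\|F_i\|^2\le\frac{64}s\sum_ip_i\|F_i\|^2 .$$

The right side has mean $64s^{-1}\mathbb E_\pi[\|F\|^2/q]$. The increments are orthogonal, and the initial variance is at most $N^{-1}\mathbb E_\pi[\|F\|^2/q]$. Summing with (8) proves property 2.

**Property 3.** For symmetric $n\times n$ matrices $B_i$, we use the Gaussian series inequality (Tropp, 2012, Section 4):

$$\mathbb E\Big\|\sum_i\zeta_iB_i\Big\|_\infty^2\le2\log(2en)\,\Big\|\sum_iB_i^2\Big\|_\infty .$$

Let $Y_i=y(w_i)y(w_i)^\top/q(w_i)$, so that $Y_i^2\preceq\rho Y_i$. Let $M_t=\sum p_iY_i$ after $t$ reductions. The operators $(Y_i)_{i\in S}$ act on a common space of dimension at most $n$, and $\sum_Sp_i^2Y_i^2\preceq(2\rho/s)M_t$. By (7),

$$\mathbb E\|M_{t+1}-M_t\|_\infty^2\le c\,\rho\,\frac{\log s}s\,\mathbb E\|M_t\|_\infty .$$

Set $\Theta=\max_t(\mathbb E\|M_t-\mathbb E_\pi[yy^\top]\|_\infty^2)^{1/2}$, which is finite because $\|M_t\|_\infty\le\rho$. A variance computation in Hilbert–Schmidt norm bounds the term $t=0$ by $\rho/\sqrt N\le\tau$. Minkowski's inequality and (8) then give $\Theta\le\tau+c\sqrt{\tau(1+\Theta)}$. Therefore $\Theta^2\le c(\tau+\tau^2)$. ∎

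## Appendix B. Proof of Theorem 2

**Upper bound.** Let $v(w)$ be the projection of $\xi(w)$ on the coordinates $m$ with $\chi_m(w)>d$, and let $F=\xi\xi^\top-vv^\top$. The sequence $\chi_m$ is non-decreasing, so $F_{mn}=0$ unless $\chi_{\min(m,n)}\le d$. Hence

$$\|F\|_T^2\le2\sum_n\lambda_nz_n^2\min(\chi_n,d).$$

Independence gives $\mathbb E\|D(F)\|_T^2\le2\Psi(d)$. Also $\mathbb E\|D(vv^\top)\|_1\le2\mathbb E_\pi\|v\|^2\le2\Psi(d)$. Lemma 1(i) yields the bound $8\Psi(d)$.

**Lower bound.** We only use that $\hat T=d^{-1}\sum\xi_i\xi_i^\top$ for i.i.d. vectors with uncentered covariance $T$. Multiplying $\hat\Phi$ and $\Phi$ on the right by a contraction cannot increase the optimal alignment error. We may thus project on finitely many $\psi_m$, and let their number grow at the end.

Let $\hat M=T^{1/2}\hat TT^{1/2}$. The Procrustes formula (Guth et al., 2024, Lemma 2) reads $\mathcal E^{\rm act}=\operatorname{tr}(\hat T+T-2\hat M^{1/2})$. For $t>0$, define

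$$y=(T^2+t^2)^{-1/2}T^{1/2}\xi,\qquad K=\mathbb E[yy^\top],\qquad X=\mathrm{Id}+\frac1d\sum_i(y_iy_i^\top-K).$$

The matrix $K$ is diagonal with entries $\kappa_m=\lambda_m^2/(\lambda_m^2+t^2)$, and $X\succeq\mathrm{Id}-K\succ0$. Apply the identity $\sqrt s=\frac2\pi\int_0^\infty\frac s{s+t^2}\,\mathrm dt$ to $T^2$ and to $\hat M$. It gives

$$\mathbb E\,\mathcal E^{\rm act}=\frac4\pi\int_0^\infty\operatorname{tr}\big[(\mathrm{Id}-K)(\mathbb EX^{-1}-\mathrm{Id})\big]\,\mathrm dt. \tag{9}$$

Put $W=X-\mathrm{Id}$, which is centered. For any bounded symmetric random matrix $U$, completing the square gives

$$\mathbb EX^{-1}-\mathrm{Id}=\mathbb E[WX^{-1}W]\succeq\mathbb E[UW+WU-U^2-UWU]. \tag{10}$$

Let $\rho=\min(1,d/\|y\|^2)$, $\bar K=\mathbb E[\rho yy^\top]\preceq K$ and $Q=\mathbb E[\rho\|y\|^2yy^\top]$. We choose $U=\frac1{3d}\sum_iV_i$ with $V=\rho yy^\top-\bar K$. Since the summands are independent and centered,

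$$\mathbb E[UW+WU]=\frac{2Q-\bar KK-K\bar K}{3d},\qquad \mathbb EU^2\preceq\frac Q{9d},$$

$$\mathbb E[UWU]=\frac{\mathbb E[V(yy^\top-K)V]}{9d^2}\preceq\frac{2dQ+2K}{9d^2}.$$

The last step uses $Vy=\rho\|y\|^2y-\bar Ky$, together with $\rho\|y\|^2\le d$ and $\bar KK\bar K\preceq K$.

We insert these bounds in (10). Since $\operatorname{tr}[(\mathrm{Id}-K)K\bar K]\le\operatorname{tr}[(\mathrm{Id}-K)K]$, the integrand of (9) is at least

$$\frac13\sum_m\kappa_m(1-\kappa_m)\,\mathbb E\Big[z_m^2\min\Big(1,\frac{\|y\|^2}d\Big)\Big]-\frac1d\sum_m\kappa_m(1-\kappa_m).$$

We have $\|y\|^2\ge\kappa_m\chi_m$, so the minimum is at least $\kappa_m\min(1,\chi_m/d)$. The lower bound now follows from

$$\int_0^\infty\kappa_m^2(1-\kappa_m)\,\mathrm dt=\frac{\pi\lambda_m}{16},\qquad \int_0^\infty\kappa_m(1-\kappa_m)\,\mathrm dt=\frac{\pi\lambda_m}4 .$$

**Independent pairs.** Assume $\lambda_{25}>0$. The vectors $\sqrt{da_i}\,\xi(w_i)$ are i.i.d. with uncentered covariance $T$. A contraction maps them to vectors in $\mathbb R^{25}$ with covariance $\lambda_{25}\mathrm{Id}$. For these vectors, Jensen's inequality gives

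$$\Psi(d)\ge\lambda_{25}\,\mathbb E\int_0^{\chi_{25}}\min(1,s/d)\,\mathrm ds\ge\frac{25^2\lambda_{25}}{2d}.$$

The lower bound applies, and $25^2/24-25\ge1$. ∎

## Appendix C. Proofs of Theorems 3 and 4

We follow the layerwise comparison of Guth et al., and observe that it only needs (2). Let

$$\tilde\phi_j(x)=\big(\sqrt{a_{ji}}\,\sigma(\langle w_{ji},\phi_{j-1}(x)\rangle)\big)_{i\le d_j}$$

be layer $j$ fed with the exact input. Theorems 1 and 2 apply to it. Denote its operators by $\tilde\Phi_j$ and $\tilde T_j$, and its mean squared alignment error by $\tilde u_j^2$. With $R_j=\hat A_j\hat\Phi_j-\Phi_j$, set

$$u_j^2=\mathbb E\|R_j\|_2^2,\qquad o_j^2=\mathbb E\|R_j\|_\infty^2,\qquad \iota_j^2=\mathbb E\|\hat\Phi_j-\tilde\Phi_j\|_2^2 .$$

We have $\iota_1=0$. For $j\ge2$, condition on the earlier layers, and use (2) and the Lipschitz property:

$$\iota_j^2\le L^2\,\mathbb E\operatorname{tr}(C_jR_{j-1}R_{j-1}^\top)\le L^2\min\big(\|C_j\|_\infty u_{j-1}^2,\ \operatorname{tr}(C_j)\,o_{j-1}^2\big). \tag{11}$$

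The map $\hat\Phi\mapsto\min_A\|A\hat\Phi-\Phi_j\|_2$ is $1$-Lipschitz. Therefore

$$|u_j-\tilde u_j|\le\iota_j. \tag{12}$$

**Independent samples.** Equations (11) and (12) show that $\sum_{\ell\le j}u_\ell^2$ and $\sum_{\ell\le j}\tilde u_\ell^2$ are within a constant factor of each other. Theorem 4 then follows from Theorem 2.

**Balanced samples.** Here $\tilde u_j^2\le c\,\gamma_{\alpha_j}(d_j)$. By induction, $u_j\le c\,\varepsilon_j$ and $\iota_j\le c\,\varepsilon_{j-1}$. This proves the activation bound, and the output bound follows from $o_J\le u_J$. For kernels,

$$\|\hat T_j-\tilde T_j\|_2\le\|\hat\Phi_j-\tilde\Phi_j\|_2\,\big(2\|\tilde\Phi_j\|_2+\|\hat\Phi_j-\tilde\Phi_j\|_2\big).$$

Both $\mathbb E\|\tilde\Phi_j\|_2^2=\operatorname{tr}T_j$ and $\iota_j$ are bounded by constants. Cauchy–Schwarz gives $\mathbb E\|\hat T_j-\tilde T_j\|_2\le c\,\iota_j$, and Theorem 1 bounds $\tilde T_j-T_j$.

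**Finite traces.** It suffices to show that $o_j\le c\,\omega_j$ for all $j$. Indeed, (11) then gives $\iota_j\le c\,\omega_{j-1}$, which can be used in (12) and in the kernel bound.

We argue by induction, starting from

$$\mathrm{Hd}(\hat T_j,T_j)\le\mathrm{Hd}(\tilde T_j,T_j)+\|\hat\Phi_j-\tilde\Phi_j\|_2 .$$

Let $d_*$ be the smallest of $d_1,\dots,d_j$, and $\alpha_*$ the exponent of that layer. Lemma 1(ii) with $n=\lceil\alpha_*\log d_*\rceil$, combined with (5) and (11), yields

$$o_j^2\le c\,(\log d_*)\big(d_j^{-(\alpha_j+1)/2}\log^4d_j+\omega_{j-1}^2\big)+c\,d_*^{-\alpha_*}\le c\,\omega_j^2 .\qquad∎$$

## Appendix D. Proof of Theorem 5

**The network.** Let $H_0=\bigoplus_r\mathbb R^{2r}$, where $r$ ranges over $1,2,4,\dots$. The input equals each basis vector of the block $\mathbb R^{2r}$ with probability $\mu_r=c_\alpha r^{-\alpha}$, where $c_\alpha$ normalizes the total mass.

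In this block, associate the vector $v_e=(e_s+e_{r+t})/\sqrt r$ with each edge $e=(s,t)$ of the complete bipartite graph on $r+r$ vertices. Then

$$K_r=\sum_ev_ev_e^\top=\begin{pmatrix}\mathrm{Id}&r^{-1}\mathbf 1\mathbf 1^\top\\ r^{-1}\mathbf 1\mathbf 1^\top&\mathrm{Id}\end{pmatrix}$$

has eigenvalues $2$, $0$ and $1$, the last with multiplicity $2r-2$.

Choose positive probabilities $p_e$ on the edges of all blocks, and let $\pi_1$ give mass $p_e$ to $v_e/\sqrt{p_e}$. Then $C_1=\bigoplus_rK_r$. All preactivations are non-negative, so $k_1(x,x')=\langle x,C_1x'\rangle$. Thus $T_1$ has blocks $\mu_rK_r$, and $\lambda_{1,m}\asymp m^{-\alpha}$.

Up to an isometry of their closed spans, $\phi_1(x)$ coincides with the non-negative vector $(\langle v_e,x\rangle)_e$. Let $\pi_2$ give mass $p_e$ to the linear form which reads coordinate $e$ and divides it by $\sqrt{p_e}$. Then $C_2=\mathrm{Id}$ and $k_2=k_1$. We repeat this choice at all further layers.

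**A block needs quadratically many features.** We claim that if $\hat K$ is the Gram matrix of $2r$ vectors in $[0,\infty)^d$ and $d\le r^2/2$, then

$$\epsilon:=\|\hat K-K_r\|_2\ge1/64. \tag{13}$$

Assume $\epsilon\le1$. Write $\hat K=\sum_{i\le d}(y_i,z_i)(y_i,z_i)^\top$ with $y_i,z_i\in[0,\infty)^r$, and let $|\cdot|_1$ denote the sum of the entries of a vector. Let $y_i'$ be $y_i$ with one largest entry set to zero, and define $z_i'$ likewise.

Summing all entries of the upper left block, and then only its off-diagonal entries, gives

$$\sum_i|y_i|_1^2\le2r,\qquad \sum_i|y_i'|_1^2\le\sum_i\big(|y_i|_1^2-\|y_i\|^2\big)\le r\epsilon .$$

The middle inequality uses $\|y\|^2\le|y|_1\max_sy_s$. The same bounds hold for the $z_i$.

Each feature $i$ marks one position of the upper right block, given by the two removed entries. The set $U$ of unmarked positions has at least $r^2/2$ elements. By Cauchy–Schwarz,

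$$\frac r2-r\epsilon\le\sum_{(s,t)\in U}\hat K_{s,r+t}\le\sum_i\big(|y_i'|_1|z_i|_1+|y_i|_1|z_i'|_1\big)\le2r\sqrt{2\epsilon}.$$

Hence $1/2\le4\sqrt\epsilon$, which proves (13).

**The three errors.** Take the smallest block with $r^2\ge2d$, so that $r\asymp\sqrt d$. Let $\hat K$ be the Gram matrix of $\hat\phi_j$ on its $2r$ inputs. Let $B$ and $E$ have columns $\phi_j(x)$ and $\hat A_j\hat\phi_j(x)-\phi_j(x)$ for these inputs. Then

$$\hat K-K_r=B^\top E+E^\top B+E^\top E,\qquad \|B\|_\infty=\sqrt2. \tag{14}$$

Together with (13), this gives $\|E\|_2\ge1/256$. Consequently,

$$\mathcal E_j^{\rm act}\ge\mu_r\|E\|_2^2\ge c\,d^{-\alpha/2},\qquad \mathcal E_j^{\rm ker}\ge\mu_r^2\epsilon^2\ge c\,d^{-\alpha},$$

$$\mathcal E_j^{\rm out}\ge\mu_r\|E\|_\infty^2\ge\frac{\mu_r\|E\|_2^2}{2r}\ge c\,d^{-(\alpha+1)/2}.$$

The Eckart–Young theorem adds $\mathcal E_j^{\rm act}\ge\sum_{m>d}\lambda_{j,m}\ge c\,d^{1-\alpha}$.

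**The logarithm at $\alpha=2$.** Consider a sample of $\pi_1$ which uses at most $n$ edges of a block, where $r\le n\le r^2/4$. Its Gram matrix $\hat K$ on this block is a non-negative combination of the $v_ev_e^\top$ for these edges. Call a vertex heavy if more than $4n/r$ of the edges meet it, and light otherwise. Each side has at most $r/4$ heavy vertices.

Define a symmetric matrix $Z$ as follows. Its diagonal entry is $2$ at light left vertices and $-2$ at heavy right vertices. Its entry is $-1$ at each used edge with two light endpoints. All other entries vanish.

Every used edge has $\langle v_e,Zv_e\rangle\le0$, so $\operatorname{tr}(Z\hat K)\le0$. Counting entries and bounding row sums gives

$$\operatorname{tr}(ZK_r)\ge r-2n/r\ge r/2,\qquad \|Z\|_2^2\le10n,\qquad \|Z\|_\infty\le6n/r .$$

By (14), $r/2\le9\sqrt n\,\|E\|_2+6n\|E\|_2^2/r$, which forces $\|E\|_2^2\ge r^2/(400n)$. Since $\mu_r=c_2r^{-2}$, the block contributes at least $c/n$ to $\mathcal E_1^{\rm act}$.

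For large $d$, there are $M\asymp\log d$ blocks with $2\sqrt d\le r\le d^{3/4}$. At least half of them receive at most $n=2d/M$ neurons, and all of them satisfy $r\le n\le r^2/4$. Summing their contributions gives $\mathcal E_1^{\rm act}\ge cM^2/d$. Bounded values of $d$ are covered by the previous bound, after decreasing $c$. ∎
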